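# Airports and Railways without Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

In the airport and railway problem (AR), cities are covered by trees, each containing one open airport and at most $k$ cities. In the Euclidean version, the trees of different airports may cross. We ask what it costs to forbid crossings when the airports and their common capacity $k$ stay fixed, Steiner vertices are allowed, and cities may be reassigned.

We show that every solution can be made crossing-free while the railway length grows by a factor of at most $3+\epsilon$. Our main result is that crossings can also be removed with bounded local overhead: the new railways follow the old ones, and at most $C$ parallel tracks replace each old track, for an absolute constant $C$. Both constructions run in polynomial time and use no resource augmentation. The first yields a $(2+\frac{k}{k-1}+\epsilon)$-approximation for crossing-free Euclidean AR with $k\ge2$.

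For railways confined to the corridors of the given solution, we show that the length factor cannot be below 2. In the same setting, two different airport capacities can force both the length and the number of tracks to grow by a factor of order the square root of the number of airports.

## 1 Introduction

This paper studies crossings in the airport and railway problem, which was introduced by Adamaszek, Antoniadis and Mömke [2]. An instance of Euclidean AR consists of $n$ cities in the plane, an opening cost for each city, and a capacity $k$, where we assume $2\le k\le n$. A solution covers the cities by trees, which may use Steiner vertices. Each tree contains one open airport and at most $k$ cities. Its cost is the total opening cost plus the total length.

Adamaszek, Antoniadis, Kumar and Mömke [1] explicitly allow different trees to cross without being connected. Such a crossing needs a bridge, or a second layer if the railways are wires. We call a solution *crossing-free* if its trees are pairwise disjoint, and we ask how much more expensive such solutions are. The usual exchange argument does not apply, because swapping the branches at a crossing changes the loads of the two airports.

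Besides the total length, we measure how many railways run side by side. Let $H$ be a plane multigraph with edge lengths, with every city placed at a vertex. We thicken each vertex to a small disk, its *junction*. We thicken each edge to a strip, its *corridor*, which meets the junctions in two *mouths*. The cities become distinct interior points of their junctions. Their positions there do not matter, since a homeomorphism of the disk that fixes its boundary can move them anywhere.

A *layout* in $H$ is a plane graph drawn in this thickening, with its vertices inside junctions, that meets each corridor in curves running from one mouth to the other. These curves are its *tracks*. A layout with $t(e)$ tracks in corridor $e$ has length $\sum_e t(e)\operatorname{len}(e)$.

Fix a set $A$ of open airports, call the other cities *clients*, and put $q=k-1$. A *crossing-free solution in $H$* is a layout that is a forest containing all cities, in which each tree has one airport and at most $q$ clients. An integral flow $f$ on $H$ is *feasible* if each client absorbs one unit and each airport emits at most $q$ units.

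Every Euclidean solution defines such a graph, namely the union of its railways with a vertex added at each crossing. It also defines a feasible flow, to which each railway contributes at most $q$ units.

**Related work.** For Euclidean AR with crossings, [1] gives a $(2+\frac{k}{k-1}+\epsilon)$-approximation. For general metrics, Salavatipour and Tian [11] obtained a logarithmic factor, and Zhao and Xiao [13] a constant factor. Jowhari and Nematollahi [9] gave a $(3-\frac{2}{k-1})$-approximation for tree metrics. None of these results controls crossings.

Crossing-free forests have been studied when the groups to be connected are prescribed. There the loss is polynomial: Liebling et al. [10] showed that joining $n$ prescribed pairs by disjoint curves can require $\Omega(\sqrt n)$ times the sum of their distances. For $g$ groups, Bereg et al. [3] give approximation factors $g+\epsilon$ and $O(\sqrt n\log g)$, the latter building on Chan et al. [5].

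When only the group sizes are prescribed, equitable convex partitions [4] give disjoint trees, but do not compare their length with the optimum. Confluent flows [6] turn a flow into disjoint trees, but can increase the loads by a logarithmic factor.

**Our results.** We first bound the total length.

**Theorem 1.** *Given a feasible flow $f$ on a plane graph $H$, one can compute in polynomial time a crossing-free solution in $H$, with the same airports, of length at most*
$$\sum_e \bigl(2+|f_e|/q\bigr)\operatorname{len}(e).$$
*In particular, for every $\epsilon>0$, a Euclidean solution of railway length $L$ can be replaced by a crossing-free one with the same airports and length at most $(3+\epsilon)L$.*

The algorithm cancels cycles until the flow is supported on a forest, and then serves the clients along the contour of each tree. As a consequence, the guarantee of [1] can be achieved without crossings.

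**Corollary 2.** *For fixed $\epsilon>0$, one can compute in polynomial time a crossing-free solution of Euclidean AR that costs at most $2+\frac{k}{k-1}+\epsilon$ times the optimum with crossings.*

Cancelling cycles can push arbitrarily many tracks into one corridor. Our main theorem, which uses a different construction, avoids this.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Given a feasible flow $f$ on a plane graph $H$, one can compute in polynomial time a crossing-free solution in $H$, with the same airports, that has at most $C\lceil |f_e|/q\rceil$ tracks in every corridor $e$.*

Any solution with $t(e)$ tracks in corridor $e$, with or without crossings, gives a feasible flow with $|f_e|\le q\,t(e)$. So this necessary condition is sufficient up to a constant factor, in all corridors simultaneously. We have not optimized $C$.

The algorithm sets aside groups of airports, together with their clients, as *reserves*. It then slits the corridors lengthwise until every face contains a reserve. The slits are chosen so that no flow exceeds $O(q)$. Finally, each remaining cycle is broken by delivering its flow to the clients of a reserve and sending the supply of the reserve's airports onward instead.

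Theorem 3 implies that a single wiring layer suffices.

**Corollary 4.** *Suppose the cities occupy distinct nodes of a square grid that has a feasible flow with at most $q$ units per edge. Then the grid refined by an absolute constant factor contains a solution with the same airports whose trees are vertex-disjoint.*

Finally, we show that some loss is unavoidable and that equal capacities are essential.

**Theorem 5.** *There are plane trees $H$, each carrying a solution with crossings that has one track per corridor, such that:*

*(i) for any prescribed $\epsilon>0$, every crossing-free solution in $H$ with the same airports is at least $2-\epsilon$ times as long;*

*(ii) if airports may have two different capacities, every such solution is $\Omega(\sqrt{|A|})$ times as long, and so has $\Omega(\sqrt{|A|})$ tracks in some corridor.*

The best length factor for solutions confined to corridors therefore lies between 2 and 3. We do not determine it, and Theorem 5 makes no claim about railways that may leave the corridors.

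In Section 2 we prove Theorem 1 and Corollary 2. In Section 3 we prove Theorem 3 and Corollary 4. In Section 4 we prove Theorem 5.

## 2 The Total Length

As in [1], we add dummy clients at the vertex of each airport until it emits exactly $q$ units. This changes no edge flow, and the dummies become Steiner vertices at the end. We call such a flow *tight*.

**Observation 1.** *If the boundary of a disk carries equally many points marked $+$ and $-$, they can be joined in pairs of opposite signs by disjoint curves.* Indeed, one repeatedly joins two neighbouring unmatched points of opposite signs.

The next lemma cuts a tour into blocks of $q$ clients, as in [1, 9], and averages over the starting point, as in Haimovich and Rinnooy Kan [8]. The additional point is that all connections to airports fit inside the tour.

**Lemma 6.** *Let $f$ be a tight flow on a plane forest $F$. One can compute a crossing-free solution in $F$ that has at most $2+\lceil |f_e|/q\rceil$ tracks in each corridor $e$, and length at most $\sum_e(2+|f_e|/q)\operatorname{len}(e)$.*

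**Proof.** We treat each tree separately. Its thickening is a disk, and it has exactly $q$ clients per airport. Draw a simple closed curve $\Gamma$ just inside the boundary of this disk, so that $\Gamma$ has two tracks per corridor. Within their junctions, move the clients onto $\Gamma$ and the airports just inside $\Gamma$.

Number the clients along $\Gamma$, and fix $\theta\in\{0,\dots,q-1\}$. Call a client an *anchor* if its number is $\theta$ modulo $q$. There are as many anchors as airports.

Suppose that one side of an edge $e$ contains $n_e$ clients and $m_e$ airports. The flow into that side is $f_e=n_e-qm_e$. These clients are consecutive on $\Gamma$, so they include $\lfloor n_e/q\rfloor$ or $\lceil n_e/q\rceil$ anchors, and $n_e/q$ on average over $\theta$. Let $h_e$ be this number of anchors minus $m_e$. Then $h_e$ is $f_e/q$ rounded up or down, and it never has the opposite sign to $f_e$. Hence $|h_e|\le\lceil |f_e|/q\rceil$, and the average of $|h_e|$ is $|f_e|/q$.

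The numbers $h_e$ form a flow in which each airport emits one unit and each anchor absorbs one. Draw $|h_e|$ directed tracks in corridor $e$, between the two tracks of $\Gamma$. The part of each junction inside $\Gamma$ is a disk. There we use Observation 1 to match arriving tracks and airports with departing tracks and anchors. No closed curve arises, since $F$ is a forest and the new tracks of a corridor all have the same direction. We obtain disjoint curves inside $\Gamma$ that match the airports to the anchors.

Finally, delete from $\Gamma$ the open arc between each anchor and the preceding client. This leaves paths with $q$ clients each, and each path is joined to one airport. The best of the $q$ values of $\theta$ gives the length bound. ◀

**Proof of Theorem 1.** Suppose the support of $f$ contains an undirected cycle. Pushing flow around it changes $\sum_e|f_e|\operatorname{len}(e)$ linearly until some edge flow becomes zero. We can therefore remove an edge from the support without increasing this sum. Repeat until the support is a forest, and apply Lemma 6.

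For a Euclidean solution of length $L$ we have $\sum_e\operatorname{len}(e)\le L$ and $\sum_e|f_e|\operatorname{len}(e)\le qL$, so the layout has length at most $3L$. Draw it with polygonal curves, with each real city at the centre of its junction. As the junctions are scaled down, the Euclidean length tends to the length of the layout. ◀

**Proof of Corollary 2.** We use the algorithm for the relaxation AR′ from [1, Section 3.2]. In polynomial time it finds airports and a network, with parallel edges allowed, of total cost at most $1+\epsilon$ times the optimum of AR. The network routes one unit from every city to the airports, with at most $k$ units per edge and per airport.

Take such a flow that is integral, close the airports that receive nothing, and reverse the flow. If the network has length $L$, we get a feasible flow with $\sum_e|f_e|\operatorname{len}(e)\le kL$. Theorem 1 gives a layout of length at most $(2+k/q)L$. We draw it as above and rescale $\epsilon$. ◀

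## 3 The Number of Tracks

Our aim is to lay out a forest in $H$ that has few tracks per corridor and carries a tight flow with $O(q)$ units per edge. Lemma 6 then completes the proof. We use repeatedly that layouts compose: a layout with at most $b$ tracks per corridor, inside a layout with $t(e)$ tracks in corridor $e$, has at most $b\,t(e)$ tracks in $e$.

### Step 0: Preprocessing. Graph $H_0$.

Make $f$ tight, orient the edges along the flow, and cancel directed cycles. Replace each edge $e$ by $\lceil f_e/q\rceil$ parallel edges, each carrying between $1$ and $q$ units. Move every city to its own leaf, using a new pendant edge inside its junction. The resulting graph $H_0$ has no directed cycle. It suffices to find a solution with $C$ tracks per corridor of $H_0$.

We decompose the flow into non-crossing paths, a standard device for planar flows (see, e.g., [12]). Draw $f_e$ parallel directed curves in each corridor $e$. In a junction that contains a city, join their ends to the city. In every other junction, match arriving and departing curves by Observation 1.

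The result is a set of curves from airports to clients, which we call *threads*. Two threads meet only at a common airport, and a thread passes each corridor at most once. The $q$ threads of an airport form its *fan*. Left and right always refer to the direction of the threads. A *run* is a maximal group of consecutive threads in a corridor that belong to the same fan.

**Lemma 7.** *(i) The threads that pass directly from a corridor $e$ to a corridor $e'$ are consecutive in both, and have the same order in both. (ii) A corridor used by $m$ fans contains at most $2m-1$ runs.*

**Proof.** (i) Two such threads, together with the two mouths, bound a region of the junction that contains no city. A thread between them in either corridor crosses this region, so it lies between them in the other corridor too.

(ii) Suppose threads $P_1,Q_1,P_2,Q_2$ appear in this order, where $P_1,P_2$ belong to one fan and $Q_1,Q_2$ to another. Follow $P_1$ and $P_2$ from their airport to the middle of the corridor, and join them there by a transversal segment. Do the same for $Q_1$ and $Q_2$, with a segment slightly further upstream. The two closed curves cross exactly once, which is impossible.

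So the sequence of runs has no subsequence $abab$ and no two equal neighbours. Such a sequence on $m$ symbols has length at most $2m-1$ [7]. ◀

### Step 1: Removing the fans that avoid crowded corridors. Graph $H_1$.

Let $M=17$. A corridor is *crowded* if at least $M$ fans use it. A fan that uses no crowded corridor is *settled*.

Each settled fan becomes a tree of the final solution. We tie the threads of each of its runs together just outside both mouths, keep one track of the run, and take a spanning tree.

The other threads define a graph $H_1$. It has an edge for each maximal group of consecutive unsettled threads in a corridor. The settled threads cut the junctions into regions, and $H_1$ has a vertex for each region that an unsettled thread visits.

This graph is a layout in $H_0$ disjoint from the settled trees. A crowded corridor contains exactly one of its tracks. By Lemma 7(ii), any other corridor contains fewer than $2M$ tracks of $H_1$ and of the settled trees together.

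The unsettled threads form a system of threads in $H_1$ with the same properties as in Step 0, and the crowded corridors are unchanged. We treat the components of $H_1$ separately. From now on, *$H_1$ is connected and every fan uses a crowded corridor.*

### Step 2: Choosing the reserves.

For every crowded corridor $x$, fix a set $K_x$ of $M$ fans that use $x$. Greedily choose a maximal set $X$ of crowded corridors such that, for distinct $x,y\in X$, no corridor is used by both $K_x$ and $K_y$.

The sets $K_x$ with $x\in X$ are the *reserves*. Each has $M$ airports and $Mq$ clients. Maximality gives the following.

**Observation 2.** *For every crowded corridor $x$, some fan of $K_x$ uses a corridor that is used by a reserve.*

The threads of the reserves are *idle*, and all other threads are *live*. The *flux* of an oriented curve is the number of times it crosses a live thread from the thread's left to its right, minus the number of opposite crossings.

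### Step 3: Growing the slits. Forest $Y$.

Number the threads of each corridor from left to right. For each thread in the corridor, mark two points immediately to its left: an *entry point* just before the corridor and an *exit point* just after it.

**Lemma 8.** *One can construct a layout $Y$ in $H_1$, and an integer function $\varphi$ on the points of $Y$ off the live threads, with the following properties.*

*(i) $Y$ is a forest with one tree $Y_x$ for each $x\in X$. The cities on $Y_x$ are exactly those of $K_x$.*

*(ii) Each corridor contains at most two tracks of $Y$, and they cross no thread.*

*(iii) $Y$ contains all entry points.*

*(iv) The flux of any path in $Y$ from $p$ to $p'$ is $\varphi(p')-\varphi(p)$, and $|\varphi|\le 7q$.*

**Proof.** Let $I$ be an interval of thread positions in a corridor $e$. A *beam* on $I$ consists of a transversal segment through the entry points of $I$, another through its exit points, and one track that joins them alongside a thread. Both points at position $i$ get a label $\varphi(e,i)$, and within a beam we require
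$$\varphi(e,i+1)-\varphi(e,i)=\begin{cases}1&\text{if thread $i$ is live,}\\0&\text{if thread $i$ is idle.}\end{cases}\tag{1}$$

A corridor is *finished* if the intervals of its beams partition its positions. Initially, each $x\in X$ gets one beam on all its positions, with $\varphi(x,1)=0$. These labels are at most $q$. We then add beams in phases.

*A forward phase.* We are given a set of allowed pairs $(e,e')$ of successive corridors, and a bound $B\ge q$ on the absolute values of all current labels. We process the unfinished corridors $e'$ in topological order.

For each allowed pair $(e,e')$ and each beam of $e$, consider the threads of that beam that continue into $e'$. If there are any, they form an interval of $e'$ by Lemma 7(i). We call this interval, with the labels copied from $e$, an *offer*. The offers to $e'$ are disjoint, and each satisfies (1).

Rule (1) extends the labels of an offer to all positions of $e'$. The extension is nondecreasing and increases by less than $q$ in total. It therefore cannot both fall below $-B$ and rise above $B$. Call the offer *left-good* if its extension never falls below $-B$. We choose at most two offers:

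- The rightmost left-good offer, if there is one, is extended to the left end of the corridor.
- The leftmost offer to the right of all left-good offers, if there is one, is extended to the right end. It is not left-good, so its extension never exceeds $B$.

The resulting intervals are disjoint, cover all offers, and have labels in $[-B,B]$. We draw a beam on each. We join it to the beam that made the offer by a *link*, which runs through the junction immediately to the left of one offered thread. The link crosses no thread, and its ends have equal labels.

After all corridors have been processed, we finish every corridor that has a beam, by lengthening its beams over the uncovered positions according to (1). All labels now have absolute value at most $B+q$.

The phase has the following effect. *If a thread passes a corridor that was finished before the phase, then every later corridor that it reaches through allowed pairs is finished after the phase.* The bound on the labels grows by only $q$, however long the thread is. A *backward phase* is the same with upstream and downstream exchanged.

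*The six phases.* We run a backward phase followed by a forward phase, three times.

In phases 1 and 2 we allow only pairs that are successive on an idle thread. Phase 1 finishes the pendant corridors of the airports of each reserve $K_x$, since each of its fans uses $x$. Phase 2 then finishes all corridors used by $K_x$. Different reserves share no corridor, so all beams in these corridors are connected to the initial beam of $x$.

In phases 3 to 6 we allow all pairs. Consider any airport $a$. Its fan uses a crowded corridor $x$. By Observation 2, the fan of some airport $a'$ of $K_x$ uses a corridor that is already finished. Then:

- phase 3 finishes the pendant corridor of $a'$;
- phase 4 finishes $x$;
- phase 5 finishes the pendant corridor of $a$;
- phase 6 finishes all corridors used by the fan of $a$.

So all corridors are finished, and the labels have absolute value at most $7q$.

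Finally, join each city of a reserve to a beam of its pendant corridor, by a curve in its own junction. This curve crosses no live thread. Let $Y$ be the union of everything drawn.

Beams are pairwise disjoint, and a link meets the rest of $Y$ only at its ends. Every beam except the initial ones is attached by exactly one link to an earlier beam. This gives (i). A corridor receives beams only once, and at most two of them, which gives (ii). Property (iii) holds because all corridors are finished. Property (iv) follows from (1), since tracks and links have flux zero. ◀

### Step 4: Cutting along the slits. Graph $H_2$.

**Lemma 9.** *There is a connected layout $H_2$ in $H_1$ such that (i) it has at most three tracks per corridor, (ii) each of its faces contains the cities of exactly one reserve, and (iii) it contains all other cities, and carries a tight flow $g$ for them with at most $17q$ units per edge.*

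**Proof.** We work on the sphere. As $H_1$ is connected, the complement of the interior of its thickening consists of disjoint closed disks, the *holes*. Each hole borders a corridor. Join the hole to the nearest entry point of one such corridor by a short curve, which crosses at most one thread. Extend $\varphi$ along this curve according to its flux, and then as a constant over the hole. Now $|\varphi|\le 7q+1\le 8q$.

Let $Z_x$ consist of $Y_x$, the holes joined to it, and the joining curves. The sets $Z_x$ are disjoint, and each is a tree with disks attached at leaves. Their common complement $U$ is therefore connected.

The tracks of $Y$ cut each corridor into at most three strips. The sets $Z_x$ cut each junction into regions. These regions are disks, because every piece of $Y$ in a junction reaches the boundary of that junction.

Thus $U$ is the interior of a thickening of a plane graph $H_2$, with a vertex for each region and an edge for each strip. This graph is connected, and its faces correspond to the sets $Z_x$. This proves (i) and (ii).

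Let $s$ be a strip containing $n(s)$ live threads. By Lemma 8(ii), $\varphi$ is constant on each side of $s$. Let the values be $\varphi_{\rm left}(s)$ and $\varphi_{\rm right}(s)$. In the direction of the threads, put
$$g(s)=n(s)+\varphi_{\rm left}(s)-\varphi_{\rm right}(s).$$
Then $|g(s)|\le q+16q=17q$.

To check conservation, walk clockwise around the boundary of a region $D$. The flux of this closed walk counts the live threads leaving $D$ minus those entering it. This is the net supply of the cities in $D$.

The walk consists of mouths of strips and of pieces in the sets $Z_x$. A piece in $Z_x$ contributes the change of $\varphi$ between its ends. The mouth of a departing strip $s$ is traversed from left to right, and contributes $n(s)$, which is $g(s)$ plus the change of $\varphi$. The mouth of an arriving strip likewise contributes $-g(s)$ plus the change of $\varphi$.

The changes of $\varphi$ sum to zero around the walk. So the net outflow of $g$ from $D$ equals the net supply of $D$, which proves (iii). ◀

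### Step 5: Breaking the remaining cycles. Forest $H_3$.

**Lemma 10.** *There is a layout $H_3$ in $H_1$ that is a forest, contains all cities of $H_1$, has at most 19 tracks per corridor, and carries a tight flow with at most $19q$ units per edge.*

**Proof.** Choose a spanning tree of $H_2$. The remaining edges form a spanning tree of the dual graph, which we root at some face. For every other face $F$, let $e_F$ be the edge of this dual tree that separates $F$ from its parent.

Process the non-root faces, parents first. When $F$ is reached, push fewer than $q$ units around its boundary so that the flow on $e_F$ is rounded towards zero to a multiple of $q$.

Before this step, only the parent of $F$ can have changed the flow on $e_F$, so its absolute value is below $18q$. After it, $e_F$ carries $j_Fq$ units with $0\le j_F\le17=M$, and it is never changed again. Every edge is changed at most twice, so all flows are at most $19q$ in absolute value.

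Next, consider a non-root face $F$, and let $Z_x$ be the set it contains. Replace each hole of $Z_x$ by its boundary curve, opened by a small gap at a junction. This gives a tree in $F$ through the cities of $K_x$. Extend it by a short curve to a point $p$ of $e_F$ next to a mouth. This is possible because one side of the strip of $e_F$ lies in $Z_x$.

Walking around this tree gives a simple curve $\beta_F$ in $F$ that starts at $p$ and visits all cities of $K_x$. For the root face we construct such a curve without attaching it to $H_2$.

All these trees together pass each corridor at most four times: twice along $Y$ and twice along its sides. After a slight widening of the thickening, the curves $\beta_F$ therefore have at most eight tracks per corridor in total.

Suppose $e_F$ carries its $j_Fq$ units from $u$ to $v$. Cut it at $p$, and prolong the two loose ends along the two sides of $\beta_F$. Every city of the reserve lies between the two prolongations, so it can be attached to either without a crossing. Attach $j_F$ of its airports to the prolongation leading to $v$. Attach the other $M-j_F$ airports and all $Mq$ clients to the prolongation coming from $u$.

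The first prolongation supplies $j_Fq$ units, and the second absorbs $Mq-(M-j_F)q=j_Fq$ units. So no other flow changes, and each prolongation carries at most $Mq$ units at any point. In the root face, the curve itself is a balanced component, and it also carries at most $Mq$ units.

All edges outside the spanning tree are now cut, so the result is a forest. It has at most $3+2\cdot8=19$ tracks per corridor. ◀

**Proof of Theorem 3.** Lemma 6 gives a crossing-free solution in $H_3$ with at most $2+19=21$ tracks per corridor. Together with the settled trees, this is a crossing-free solution in $H_0$ with at most
$$C=2M\cdot19\cdot21$$
tracks per corridor. There are $q|A|\le n^2$ threads, and each step takes time polynomial in their number and the size of $H$. ◀

**Proof of Corollary 4.** Apply Theorem 3 and repeatedly prune leaves that are not real cities. View the unit square centred at each grid node as its junction, and let the tracks cross its sides at fixed rational points.

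Each square contains a plane forest with at most $4C+1$ leaves. Up to homeomorphisms that fix the boundary and the city, there are only finitely many such forests. After splitting vertices of high degree, each can be drawn with axis-parallel segments and rational coordinates. A common denominator of all these coordinates is the required refinement factor. ◀

## 4 Lower Bounds

Let $N\ge4$, $m=N^2$ and $q=m+1$. Consider a plane star with the following legs, in cyclic order:

- $N$ *west* legs of length $N$, each ending at an airport;
- $m$ *north* legs of length 1, each ending at an airport;
- $N$ *east* legs of length $N$, each ending at $q$ clients;
- $m$ *south* legs of length 1, each ending at one client.

In instance $I_1$, every airport can serve $q$ clients, and each north leg continues with a *spur* of length $\sqrt N$ that ends at $q-1$ clients. In instance $I_2$ there are no spurs. There a west airport can serve $q$ clients, and a north airport only one.

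Pairing west with east and north with south gives a solution with crossings that has one track per corridor. Its length is $4m+m\sqrt N$ in $I_1$ and $4m$ in $I_2$. In both instances the total supply equals the number of clients, so every airport is full in every solution.

Call a tree of a solution *special* if it uses a west or east leg, or contains a south client.

**Lemma 11.** *In either instance, a crossing-free solution of length $\Lambda$ has at most $9\Lambda/N$ special trees.*

**Proof.** Every track has length at least 1. Hence:

- at most $\Lambda/N$ trees use a west or east leg;
- at most $4\Lambda/N$ trees have more than $N/4$ tracks;
- at most $4\Lambda/N$ trees contain the city at the end of a north or south leg that has more than $N/4$ tracks.

Suppose a special tree $T$ is of none of these kinds. Then it joins a north airport to a south client. Take cross-sections of the corridors of these two legs, and a path in $T$ between them that meets them only at its ends. Prolong this path along both cross-sections to the boundary of the thickening.

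The resulting curve $\gamma$ separates the west legs from the east legs. It visits at most $N/4$ legs and meets at most $N/2$ trees.

Consider the net supply of the cities strictly on the west side of $\gamma$. The west airports contribute $Nq$. The north and south legs that $\gamma$ does not visit, with their spurs, contribute at least $-m$ in total. Each visited leg, with its spur, contributes at least $-q$. So the net supply is at least
$$Nq-m-Nq/4>Nq/2.$$

On the other hand, a tree that avoids $\gamma$ contributes zero, and any other tree contributes at most $q$. So the net supply is at most $Nq/2$, a contradiction. ◀

**Proof of Theorem 5.** (i) Take a crossing-free solution of $I_1$ of length $\Lambda$. Form a bipartite graph on its trees and the spurs, joining a tree to a spur if it serves one of the spur's clients.

Suppose a component has $a$ trees, $b$ spurs and no special tree. Counting its clients gives $aq=b(q-1)$, so $q$ divides $b$. As $b\le m<q$, we get $a=b=0$, which is impossible.

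By Lemma 11 the graph therefore has at most $9\Lambda/N$ components. It has at least $2m$ vertices, and so at least $2m-9\Lambda/N$ edges. Each edge needs its own track of length $\sqrt N$. Thus $\Lambda\ge\sqrt N\,(2m-9\Lambda/N)$, and
$$\frac{\Lambda}{4m+m\sqrt N}\ \ge\ \frac{2}{(1+9/\sqrt N)(1+4/\sqrt N)}.$$
The right-hand side tends to 2 as $N$ grows.

(ii) In $I_2$, each north airport serves an east or a south client, so its tree is special. Lemma 11 gives $\Lambda\ge mN/9$, which is $N/36$ times the length of the solution with crossings. As $|A|=N^2+N$, this ratio is $\Omega(\sqrt{|A|})$. ◀

## References

[1] A. Adamaszek, A. Antoniadis, A. Kumar, T. Mömke. Approximating airports and railways. STACS 2018.

[2] A. Adamaszek, A. Antoniadis, T. Mömke. Airports and railways: facility location meets network design. STACS 2016.

[3] S. Bereg, K. Fleszar, P. Kindermann, S. Pupyrev, J. Spoerhase, A. Wolff. Colored non-crossing Euclidean Steiner forest. ISAAC 2015. arXiv:1509.05681.

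[4] S. Bespamyatnikh, D. Kirkpatrick, J. Snoeyink. Generalizing ham sandwich cuts to equitable subdivisions. Discrete & Computational Geometry 24, 2000.

[5] T. M. Chan, H.-F. Hoffmann, S. Kiazyk, A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. Graph Drawing 2013.

[6] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. Journal of the ACM 54, 2007.

[7] H. Davenport, A. Schinzel. A combinatorial problem connected with differential equations. American Journal of Mathematics 87, 1965.

[8] M. Haimovich, A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. Mathematics of Operations Research 10, 1985.

[9] H. Jowhari, S. Nematollahi. Airports and railways: improved approximations and hardness. arXiv:2612.48859.

[10] T. M. Liebling, F. Margot, D. Müller, A. Prodon, L. Stauffer. Disjoint paths in the plane. ORSA Journal on Computing 7, 1995.

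[11] M. R. Salavatipour, L. Tian. Approximation algorithms for the airport and railway problem. SWAT 2024.

[12] V. Traub, L. Vargas Koch, R. Zenklusen. Single-source unsplittable flows in planar graphs. arXiv:2308.02651.

[13] J. Zhao, M. Xiao. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341.
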